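# A Short Proof of the Performance Guarantee for Network Revenue Management with Flexible Products

Claude

*Autonomous unpublished manuscript*

We revisit network revenue management with flexible products, where a seller offers assortments to a sequence of customers and may serve each purchase by any one of several routes. Suppose that the customers choose independently according to a substitutable choice model, and that a route takes one unit from each of at most $L$ resources. Zhu and Topaloglu showed that the greedy policy for their value function approximations, with tuning parameter $\theta\ge1$, earns at least a $1/(1+\theta L)$ fraction of the optimal expected revenue. We give a short proof of this theorem, for the same policy and every $\theta\ge1$. The proof needs no linear program, no duality and no dynamic program for the revenue of either policy. Both the upper bound on the optimal policy and the lower bound on the greedy policy follow from one observation: a seller who can pick the assortment gains nothing from the right to refuse requests. The same argument covers periodic route assignments.

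## 1. Introduction

A flexible product leaves part of the service for the seller to decide. An airline may sell a trip and name the connecting airport later, and a cleaning company may sell a morning visit and fix the hour later. The seller then has to make its offers without knowing its remaining capacities, because these depend on routing decisions that are still open.

Zhu and Topaloglu (2024) handle this difficulty by scoring each vector of remaining capacities, and valuing a list of purchases by the best score that any routing can achieve. Their main theorem, which assumes substitutable choice probabilities, says that the greedy policy for these values earns at least a $1/(1+\theta L)$ fraction of the optimal expected revenue. Here $L$ is the largest number of resources in a route and $\theta\ge1$ is a tuning parameter. Our numbered references and comparisons are to their manuscript of November 2022.

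**Contributions.** We give a simpler proof of this theorem. The original proof bounds the optimal policy by formulating a linear program, showing that it is a relaxation, taking its dual, eliminating two families of dual variables and constructing a dual solution. We replace these five steps by one inequality for the revenue of a single sale, which we add over the sales.

The original proof bounds the greedy policy by induction on a dynamic program, with a chain of estimates on positive parts of differences of value functions. We compare the greedy action with the action of a seller who freezes the current routing and refuses the requests that do not fit. This comparison can be made one outcome at a time, so no difference of value functions has to be estimated. It also covers periodic route assignments, for which the original proof runs a second induction.

We keep the intermediate quantity of the original proof, which we call $G$. We also use the elementary facts behind its Lemmas 5.2, 5.3 and C.1, and we prove each in a few sentences where it is needed. No outside result is used.

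**Related Literature.** The approximations and their backward calibration are due to Ma et al. (2020) for inflexible products, and to Zhu and Topaloglu (2024) for flexible ones. Jiang (2023) obtains the factor $1/(1+L)$ under Markovian arrivals, also by constructing a feasible solution to a linear program.

Splitting a reward into a price and a surplus, as we do for the upper bound, is standard for prophet inequalities; see Kleinberg and Weinberg (2012) and Feldman et al. (2015). The closest argument to ours is Lemma 2 of Baek and Ma (2019), which makes this split with prices computed backward in time from the acceptance probabilities of a prophet. Correa et al. (2022) and MacRury et al. (2026) make it with prices that solve a fixed point problem. Ma et al. (2024) give a simple proof of the factor $1/(1+L)$ by splitting the capacities into single units and rounding a solution of a fluid linear program online. These papers analyze other policies and do not bound the greedy policy studied here, for which we know of no proof besides the original one.

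Our lower bound follows the usual telescoping argument for one-step lookahead policies; see Bertsekas (2017). Our Lemma 5.1 is a form of the familiar argument for dropping unprofitable products from an assortment, which Zhu and Topaloglu also use.

**Organization.** Sections 2 and 3 describe the model and the approximations. Section 4 states the theorem, and Section 5 contains its entire proof. Section 6 treats periodic route assignments, and Section 7 concludes. Appendix A shows that the guarantee also holds against the fluid linear program.

## 2. Problem Formulation

We have finite sets $\mathcal L$ of resources and $\mathcal J$ of products. The capacities $\boldsymbol c=(c_i:i\in\mathcal L)$ are positive integers. Product $j$ earns revenue $f_j$ and can be served by any route in a nonempty finite set $\mathcal R_j$. Route $p$ takes one unit of each resource in a set $A_p\subseteq\mathcal L$, where $1\le|A_p|\le L$. We write $\boldsymbol a_p$ for the incidence vector of $A_p$.

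In each period $t=1,\dots,T$, the seller offers an assortment $S\subseteq\mathcal J$. Given $S$, and independently of the past, the customer requests product $j$ with probability $\phi_{jt}(S)$ and requests nothing with the remaining probability. We have $\phi_{jt}(S)=0$ for $j\notin S$. The choice model is *substitutable*, meaning that $\phi_{jt}(Q)\ge\phi_{jt}(S)$ whenever $j\in Q\subseteq S$.

The state $\boldsymbol x=(x_j:j\in\mathcal J)$ counts the purchases so far, and $\boldsymbol e_j$ denotes the $j$-th unit vector. Choose a route for each purchase in $\boldsymbol x$ and subtract the incidence vectors of these routes from $\boldsymbol c$. Let $\mathcal W(\boldsymbol x)$ be the set of nonnegative vectors that can be obtained in this way. Its elements are integer vectors between $\boldsymbol 0$ and $\boldsymbol c$, and $\mathcal W(\boldsymbol 0)=\{\boldsymbol c\}$. Since we can route a new purchase without moving the earlier ones,

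$$
\boldsymbol w\in\mathcal W(\boldsymbol x),\quad p\in\mathcal R_j,\quad \boldsymbol a_p\le\boldsymbol w
\qquad\Longrightarrow\qquad
\boldsymbol w-\boldsymbol a_p\in\mathcal W(\boldsymbol x+\boldsymbol e_j). \tag{1}
$$

We call product $j$ *available* in state $\boldsymbol x$ if $\mathcal W(\boldsymbol x+\boldsymbol e_j)\neq\varnothing$. A request for an available product becomes a sale, and any other request is lost. After period $T$, the seller routes all purchases within the capacities. A policy picks each assortment on the basis of the past. We let $\mathsf{OPT}$ be the largest total expected revenue of a policy that starts in state $\boldsymbol 0$.

## 3. Value Function Approximations

We now describe the approximations of Zhu and Topaloglu. Fix $\theta\ge1$. We compute resource prices $\boldsymbol\mu_t=(\mu_{it}:i\in\mathcal L)$ backward in time, starting from $\boldsymbol\mu_{T+1}=\boldsymbol 0$. For $t=T,\dots,1$, we take three steps, breaking ties arbitrarily.

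- The *margin* of product $j$ is $r_{jt}=\max_{p\in\mathcal R_j}\{f_j-\theta\,\boldsymbol\mu_{t+1}\cdot\boldsymbol a_p\}$. Its *ideal route* $p_{jt}$ is a maximizer.
- The *ideal assortment* $\hat S_t$ maximizes $\sum_j\phi_{jt}(S)\,r_{jt}$ over $S\subseteq\mathcal J$. The *weight* of product $j$ is $g_{jt}=\phi_{jt}(\hat S_t)\,r_{jt}$.
- The price of resource $i$ is $\mu_{it}=\mu_{i,t+1}+\frac1{c_i}\sum_{j:\,i\in A_{p_{jt}}}g_{jt}$.

With $\psi_p(\boldsymbol w)=\min_{i\in A_p}w_i/c_i$, the score of a capacity vector and the approximate value of a state are

$$
\hat\Psi_t(\boldsymbol w)=\sum_{s=t}^T\sum_{j\in\mathcal J}g_{js}\,\psi_{p_{js}}(\boldsymbol w),
\qquad\qquad
\hat J_t(\boldsymbol x)=\max_{\boldsymbol w\in\mathcal W(\boldsymbol x)}\hat\Psi_t(\boldsymbol w). \tag{2}
$$

Let $G=\sum_{t=1}^T\sum_jg_{jt}$ be the total weight. Then $\hat J_1(\boldsymbol 0)=\hat\Psi_1(\boldsymbol c)=G$, whereas $\hat J_{T+1}=0$.

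Only the notation differs from that of Zhu and Topaloglu. Their coefficients are the partial sums $\hat\gamma_{jpt}=\sum_{s\ge t:\,p_{js}=p}g_{js}$. With this substitution, the three steps above are their equations (4)–(6), and (2) is their equation (3).

## 4. Approximate Policy

Put $v_{jt}(\boldsymbol x)=f_j+\hat J_{t+1}(\boldsymbol x+\boldsymbol e_j)-\hat J_{t+1}(\boldsymbol x)$ if product $j$ is available in state $\boldsymbol x$, and $v_{jt}(\boldsymbol x)=0$ otherwise. In period $t$ and state $\boldsymbol x$, the *approximate policy* offers any assortment that solves

$$
\max_{S\subseteq\mathcal J}\ \sum_{j\in\mathcal J}\phi_{jt}(S)\,v_{jt}(\boldsymbol x). \tag{3}
$$

The following is Theorem 4.1 of Zhu and Topaloglu.

**Theorem 4.1 (Performance Guarantee)** *In the model of Section 2, for every $\theta\ge1$, the approximate policy earns a total expected revenue of at least $\mathsf{OPT}/(1+\theta L)$.*

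We will show that no policy earns more than $(1+\theta L)\,G$ in expectation, and that the approximate policy earns at least $G$.

## 5. Performance Guarantee

We begin with the only use of substitutability. It says that offering $S$ and accepting only the requests in a set $B$ is never better than offering the best assortment.

**Lemma 5.1 (Refusing Requests)** *For any period $t$, real numbers $(u_j:j\in\mathcal J)$ and sets $S,B\subseteq\mathcal J$, we have*

$$
\sum_{j\in B}\phi_{jt}(S)\,u_j\ \le\ \max_{Q\subseteq\mathcal J}\ \sum_{j\in\mathcal J}\phi_{jt}(Q)\,u_j .
$$

*Proof:* Take $Q=\{j\in S\cap B:u_j>0\}$. The left side is at most $\sum_{j\in Q}\phi_{jt}(S)\,u_j$, which is at most $\sum_{j\in Q}\phi_{jt}(Q)\,u_j$ by substitutability. ■

Applying the lemma to the margins, we get

$$
\sum_{j\in B}\phi_{jt}(S)\,r_{jt}\ \le\ \sum_{j\in\mathcal J}g_{jt}\qquad\text{for all } S,B\subseteq\mathcal J. \tag{4}
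$$

The choice $S=\hat S_t$ and $B=\mathcal J\setminus\{k\}$ gives $g_{kt}\ge0$ for every product $k$. Hence $\boldsymbol 0\le\boldsymbol\mu_{t+1}\le\boldsymbol\mu_1$ for every $t$.

**Proposition 5.2 (Upper Bound for Any Policy)** *We have $\mathsf{OPT}\le(1+\theta L)\,G$.*

*Proof:* Suppose that a policy sells product $j$ in period $t$ and eventually serves this sale by route $p$. By the definition of the margin,

$$
f_j\ \le\ r_{jt}+\theta\,\boldsymbol\mu_{t+1}\cdot\boldsymbol a_p\ \le\ r_{jt}+\theta\,\boldsymbol\mu_1\cdot\boldsymbol a_p .
$$

Add this inequality over all sales. Given the past and the offered assortment, the expected margin in period $t$ is the left side of (4), with $B$ the set of available products. Thus the margins add up to at most $G$ in expectation. The vectors $\boldsymbol a_p$ add up to at most $\boldsymbol c$, so the price terms add up to at most

$$
\theta\,\boldsymbol\mu_1\cdot\boldsymbol c\ =\ \theta\sum_{t=1}^T\sum_{j\in\mathcal J}|A_{p_{jt}}|\,g_{jt}\ \le\ \theta L\,G. \qquad ■
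$$

Next, let $\boldsymbol X_t$ be the state of the approximate policy at the start of period $t$, and let $R_t$ be its revenue in that period.

**Proposition 5.3 (One-Period Bound for the Approximate Policy)** *For every period $t$ and every possible value $\boldsymbol x$ of $\boldsymbol X_t$, we have $\mathbb E[R_t+\hat J_{t+1}(\boldsymbol X_{t+1})\mid\boldsymbol X_t=\boldsymbol x]\ge\hat J_t(\boldsymbol x)$.*

*Proof:* Choose $\boldsymbol w\in\mathcal W(\boldsymbol x)$ with $\hat J_t(\boldsymbol x)=\hat\Psi_t(\boldsymbol w)$. Let $B=\{j:\boldsymbol a_{p_{jt}}\le\boldsymbol w\}$ be the set of products whose ideal routes fit in $\boldsymbol w$. These products are available by (1). We compare the policy with a seller who offers $\hat S_t$ and accepts only the requests in $B$.

Removing one unit of resource $i$ lowers $\psi_q$ by at most $1/c_i$ if $i\in A_q$, and leaves it unchanged otherwise. Since the weights are nonnegative, it lowers $\hat\Psi_{t+1}$ by at most $\mu_{i,t+1}\le\theta\mu_{i,t+1}$. Using (1) and then removing the units of the ideal route one at a time, we get for each $j\in B$ that

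$$
f_j+\hat J_{t+1}(\boldsymbol x+\boldsymbol e_j)\ \ge\ f_j+\hat\Psi_{t+1}(\boldsymbol w-\boldsymbol a_{p_{jt}})\ \ge\ r_{jt}+\hat\Psi_{t+1}(\boldsymbol w). \tag{5}
$$

The expectation in the proposition equals $\hat J_{t+1}(\boldsymbol x)$ plus the optimal value of (3). Therefore,

$$
\begin{aligned}
\mathbb E[R_t+\hat J_{t+1}(\boldsymbol X_{t+1})\mid\boldsymbol X_t=\boldsymbol x]
\ &\overset{(a)}{\ge}\ \sum_{j\in B}\phi_{jt}(\hat S_t)\Big[f_j+\hat J_{t+1}(\boldsymbol x+\boldsymbol e_j)\Big]+\Big[1-\sum_{j\in B}\phi_{jt}(\hat S_t)\Big]\hat J_{t+1}(\boldsymbol x)\\
&\overset{(b)}{\ge}\ \sum_{j\in B}g_{jt}+\hat\Psi_{t+1}(\boldsymbol w)
\ \overset{(c)}{\ge}\ \hat\Psi_t(\boldsymbol w)\ =\ \hat J_t(\boldsymbol x).
\end{aligned}
$$

Here $(a)$ is Lemma 5.1 with $u_j=v_{jt}(\boldsymbol x)$ and $S=\hat S_t$, and $(b)$ uses (5) and $\hat J_{t+1}(\boldsymbol x)\ge\hat\Psi_{t+1}(\boldsymbol w)$. For $(c)$, note that $\hat\Psi_t(\boldsymbol w)-\hat\Psi_{t+1}(\boldsymbol w)=\sum_jg_{jt}\,\psi_{p_{jt}}(\boldsymbol w)$. Each $\psi_{p_{jt}}(\boldsymbol w)$ is at most one. It is zero for $j\notin B$, because the ideal route then contains a resource with $w_i=0$. ■

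**Proof of Theorem 4.1:** Take expectations in Proposition 5.3 and add over $t$. The sum telescopes, and $\hat J_{T+1}=0$, so $\mathbb E[\sum_tR_t]\ge\hat J_1(\boldsymbol 0)=G$. By Proposition 5.2, we have $G\ge\mathsf{OPT}/(1+\theta L)$. ■

## 6. Periodic Route Assignments

Suppose now that, at the end of certain prespecified periods, the seller must give all pending purchases their final routes. The state is $(\boldsymbol x,\boldsymbol z)$, where $\boldsymbol x$ counts the pending purchases and $z_p$ counts the purchases committed to route $p$. Define $\mathcal W(\boldsymbol x,\boldsymbol z)$ and availability as in Section 2, starting from $\boldsymbol c-\sum_pz_p\boldsymbol a_p$ in place of $\boldsymbol c$. Let $\hat J_t(\boldsymbol x,\boldsymbol z)$ be the maximum of the same function $\hat\Psi_t$ over $\mathcal W(\boldsymbol x,\boldsymbol z)$.

In an assignment period $t$, the approximate policy picks the assignment that maximizes $\hat J_{t+1}$ at the resulting state. In every period it picks the assortment by (3), with each value of $\hat J_{t+1}$ taken after the assignment, if there is one. The following is Theorem 6.1 of Zhu and Topaloglu.

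**Theorem 6.1 (Periodic Route Assignments)** *In this model, for every $\theta\ge1$ and every set of assignment periods, the approximate policy earns at least a $1/(1+\theta L)$ fraction of the optimal total expected revenue.*

*Proof:* An assignment replaces $\mathcal W(\boldsymbol x,\boldsymbol z)$ by a single one of its elements, and the seller can select any element. The policy selects a maximizer of $\hat\Psi_{t+1}$, so $\hat J_{t+1}$ has the same value before and after the assignment. We may therefore ignore the assignment of period $t$, both in (3) and in the expectation in Proposition 5.3.

Since (1) holds for $\mathcal W(\cdot,\boldsymbol z)$, the proof of that proposition applies with $\boldsymbol z$ held fixed. Adding over the periods, the policy earns at least $\hat J_1(\boldsymbol 0,\boldsymbol 0)=G$. The proof of Proposition 5.2 also applies, because it does not depend on when the routes are chosen. ■

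## 7. Conclusions

We proved the guarantee of Zhu and Topaloglu from one lemma on refusing requests, one inequality for each sale and one inequality for each period. The proof shows where each assumption is needed. Substitutability enters only in Lemma 5.1, the route size $L$ only in the bound $\boldsymbol\mu_1\cdot\boldsymbol c\le LG$, and the requirement that $\theta$ be at least one, rather than merely nonnegative, only in (5). The argument concerns the revenue of the policy, and it does not make the integer program in (2) easier to solve.

## Appendix A: Comparison with the Fluid Linear Program

The original proof also gives the guarantee with $\mathsf{OPT}$ replaced by the value $Z^*_{\mathsf{LP}}$ of a fluid linear program. Neither theorem needs this fact, but our proof yields it too. The program maximizes $\sum_{t,S,j}f_j\,\phi_{jt}(S)\,h_t(S)$ over probability distributions $h_t$ on assortments and numbers $y_{jp}\ge0$, subject to

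$$
\sum_{t=1}^T\sum_{S\subseteq\mathcal J}\phi_{jt}(S)\,h_t(S)=\sum_{p\in\mathcal R_j}y_{jp}\quad\forall j\in\mathcal J,
\qquad\qquad
\sum_{j\in\mathcal J}\sum_{p\in\mathcal R_j}y_{jp}\,\boldsymbol a_p\le\boldsymbol c .
$$

**Proposition A.1** *We have $Z^*_{\mathsf{LP}}\le(1+\theta L)\,G$.*

*Proof:* Given a feasible solution, consider a seller who draws the assortment in period $t$ from $h_t$ and accepts every request, ignoring the capacities. This seller sends each purchase of product $j$ to route $p$ with probability $y_{jp}/\sum_qy_{jq}$. If the denominator is zero, then product $j$ is almost surely never requested.

The expected revenue of this seller is the objective value of the solution, and its expected resource use is $\sum_{j,p}y_{jp}\boldsymbol a_p\le\boldsymbol c$. The proof of Proposition 5.2 needs the capacity constraint only in expectation, so it applies to this seller with $B=\mathcal J$. ■
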